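# Optimal Gauss-Seidel type iterations for strongly monotone absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast forward triangular sweeps can solve the absolute value equation $A\mathbf x-|\mathbf x|=\mathbf b$ when $A-I$, symmetric or not, is positive definite up to a diagonal scaling. This includes the case in which $A-I$ is an $H_+$-matrix. Let $A-I=D-E-F$, with $D$ positive diagonal and $E$ lower triangular, and let the joint field of values of the scaled pair $(E,F)$ lie in a known convex set $K$ that guarantees this definiteness. We prove that there is a threshold $r(K)<1$ with two properties. Every larger convergence factor is attained, globally and uniformly in the dimension, by a stationary multistep version of the generalized Gauss-Seidel method. No method built from such sweeps has a smaller worst-case factor per multiplication by $F$, even on linear systems. For Jacobi splittings, $r(K)$ is the classical asymptotic convergence factor of the set containing the field of values. For classes defined by an ellipse, a new one-parameter relaxation attains $r(K)$. On consistently ordered matrices in these classes, it converges globally with asymptotic factor at most Young's optimal SOR factor.

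*Keywords:* Absolute value equation, Gauss-Seidel iteration, Relaxation, Field of values, Optimal convergence factor.

*AMS Subject Classification:* 65F10, 65H10, 90C33.

## 1 Introduction

This paper concerns the absolute value equation (AVE)

$$A\mathbf x-|\mathbf x|=\mathbf b,\tag{1}$$

with data $A=(a_{ij})\in\mathbb R^{n\times n}$ and $\mathbf b\in\mathbb R^n$. It is equivalent to the linear complementarity problem (LCP) [14]; see [10] for a survey. Write

$$A-I=D-E-F,\tag{2}$$

where, for the moment, $D$ is diagonal and $E$ and $F$ are strictly lower and strictly upper triangular. Edalatpour, Hezari and Salkuyeh [6] introduced the generalized Gauss-Seidel (GGS) iteration

$$(I+D-E)\mathbf x^{(k)}-|\mathbf x^{(k)}|=F\mathbf x^{(k-1)}+\mathbf b,\tag{3}$$

each step of which is a forward substitution. They proved convergence when $A-I$ is an $H_+$-matrix; see also [9]. To gain speed they applied the preconditioner $P_\beta=I+D+\beta F$ and tuned $\beta$ by experiment. They left open a theoretical comparison of the resulting PGGS method with GGS. Behind this lies a wider question: how much can any modification of (3) gain, and does the absolute value limit the gain?

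For linear systems there are classical answers. If the matrix is consistently ordered and its Jacobi eigenvalues lie in the ellipse with real semi-axis $\mu<1$ and imaginary semi-axis $\sigma$, put

$$\omega=\frac{2}{1+\sqrt{1-\mu^2+\sigma^2}},\qquad r=\frac{\mu+\sigma}{1+\sqrt{1-\mu^2+\sigma^2}}.\tag{4}$$

Then $\omega$ is the optimal SOR parameter for the ellipse, and the corresponding factor is $r^2$ [20, Chapter 6]. For Stieltjes matrices in any ordering, where $\sigma=0$, Kahan proved the bound $r$ [20, Section 12.2]. For polynomial acceleration, the optimal factor is given by a conformal map [7, 8].

Less is known for nonsmooth problems. Cryer [4] analysed the asymptotic rate of projected SOR for symmetric LCPs. The SOR-like method studied in [2] solves a system with $A$ in every step. For positive definite $A-I$, Wang and Xia [19] proved linear convergence of a predictor-corrector method, and the method of Chen and Wei [3] gives an accelerated order of complexity. Li, Lestas and Nagahara [13] showed that first-order minimization methods keep their rate bounds under constraints when those bounds come from a suitable quadratic Lyapunov function. These results do not identify the best possible factor for (1).

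We determine that factor for every class of splittings defined by a convex bound $K$ on the joint field of values that ensures strong monotonicity. Symmetry and consistent ordering are not required.

* Theorem 1 shows that the best worst-case factor of sweep methods (Definition 3) is the same number $r(K)$ for AVEs as for linear systems. Stationary multistep GGS methods come arbitrarily close to it.
* Theorem 2 evaluates $r(K)$ for Jacobi splittings. For symmetric positive definite $A-I$ with condition number $\kappa$, it gives the conjugate gradient factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. By comparison, the optimal factor for general smooth strongly convex minimization is $1-1/\sqrt\kappa$, attained in [18].
* Theorems 3 and 4 give a one-parameter relaxation of (3). Under an elliptic bound on the field of values, it converges globally with the optimal factor $r$ in (4). For consistently ordered matrices its asymptotic factor is at most $r^2$.

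Several tools are borrowed. Positivity on a circle, combined with exponential weights, comes from control theory [21] and is used for optimization methods in [12, 17]. Lemma 4 is modelled on the duality for extremal analytic discs in convex domains [11]. Lower bounds by propagation of supports are standard [15, Section 2.1]. Applying the nonsmooth term to an auxiliary sequence is a device from accelerated gradient methods [1].

Section 2 collects definitions and lemmas. Section 3 treats the multistep method and its optimality, and Section 4 treats the relaxed method. Examples follow in Section 5 and concluding remarks in Section 6.

## 2 Preliminaries

The Euclidean norm is $\|\cdot\|$, the spectral radius is $\rho(\cdot)$, and $\mathbb T$ is the unit circle. The field of values of $B$ is $W(B)=\{\mathbf z^*B\mathbf z:\mathbf z\in\mathbb C^n,\ \|\mathbf z\|=1\}$. Recall that $\|B\|\le2\max_{u\in W(B)}|u|$. A real matrix is called positive definite if its symmetric part is. With the splitting used in (3), $A-I$ is an $H_+$-matrix exactly when $D$ has positive diagonal and $\rho(|D^{-1}(E+F)|)<1$.

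Put $\varphi(\mathbf x)=\mathbf x-|\mathbf x|$. Then (1) reads $(D-E-F)\mathbf x+\varphi(\mathbf x)=\mathbf b$.

**Definition 1.** We call (2) a *triangular splitting* if $D$ is positive diagonal, $E$ is lower triangular and $F$ is any real matrix. The splitting in (3) is the *Gauss-Seidel splitting*, and a splitting with $E=0$ is a *Jacobi splitting*. Given a positive diagonal *weight* $\Delta$, we set

$$L=\Delta D^{-1}E\Delta^{-1},\qquad U=\Delta D^{-1}F\Delta^{-1},\qquad\|\mathbf x\|_\Delta=\|\Delta\mathbf x\|.$$

**Definition 2.** A *region* is a nonempty compact convex set $K\subset\mathbb C^2$ that is invariant under complex conjugation and satisfies

$$m_K:=\min_{(\ell,u)\in K}\operatorname{Re}(1-\ell-u)>0.$$

A triangular splitting with weight $\Delta$ is *of class $K$* if $(\mathbf z^*L\mathbf z,\mathbf z^*U\mathbf z)\in K$ for all unit vectors $\mathbf z\in\mathbb C^n$.

If $I-L-U$ is positive definite, the convex hull of these pairs is a region. With $\Delta=D^{1/2}$ this covers every triangular splitting of a positive definite $A-I$. Corollary 2 covers $H_+$-matrices.

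**Definition 3.** A *sweep method* starts from $\mathbf 0$ and $\mathbf b$ and forms new vectors from old ones by:

1. linear combinations, and componentwise maps that fix zero;
2. multiplication by $E$;
3. forward substitution in a linear system or AVE whose matrix is a diagonal matrix plus a multiple of $E$, and whose scalar equations are uniquely solvable;
4. multiplication by $F$.

All parameters may be chosen adaptively. The *cost* is the number of multiplications by $F$.

This includes GGS and its SOR, AOR, momentum and Anderson variants, started at zero.

**Lemma 1.** [6, Lemma 5] *For $a>1$, the equation $ax-|x|=c$ has the unique solution $c/(a-1)$ if $c\ge0$, and $c/(a+1)$ otherwise.*

Each component of $\varphi$ is a nondecreasing function of one variable. Therefore

$$\big(\Delta(\mathbf x-\mathbf y)\big)^T\Delta D^{-1}\big(\varphi(\mathbf x)-\varphi(\mathbf y)\big)\ge0.\tag{5}$$

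**Lemma 2.** *For a splitting of class $K$, the AVE (1) has a unique solution $\mathbf x^*$, and*

$$m_K\|\mathbf x-\mathbf x^*\|_\Delta\le\|D^{-1}(A\mathbf x-|\mathbf x|-\mathbf b)\|_\Delta\qquad\text{for all }\mathbf x.$$

*Proof.* By (5), the Lipschitz map $R(\mathbf x)=D^{-1}(A\mathbf x-|\mathbf x|-\mathbf b)$ is strongly monotone, with constant $m_K$, in the inner product of $\|\cdot\|_\Delta$. Hence $\mathbf x\mapsto\mathbf x-\epsilon R(\mathbf x)$ is a contraction for small $\epsilon>0$. The estimate follows from the Cauchy-Schwarz inequality. □

**Lemma 3.** *Let $W\subset\mathbb C$ be compact and convex, with more than one point. Let $\Psi$ map $\{|t|>1\}$ conformally onto $\mathbb C\setminus W$, with $\Psi(\infty)=\infty$ and $\Psi'(\infty)>0$. Then $\Psi$ extends continuously to $\mathbb T$, $\Psi(\mathbb T)\subset W$, and*

$$\operatorname{Re}\frac{\Psi(t)-u}{t\Psi'(t)}>0\qquad(|t|>1,\ u\in W).$$

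*Proof.* The extension exists because $\partial W$ is locally connected [16, Theorem 2.1]. The function $\chi(\xi)=1/(\Psi(1/\xi)-u)$ is univalent in the unit disc and vanishes at $0$. Its image is starlike because $W$ is convex. Thus $\operatorname{Re}(\xi\chi'/\chi)>0$ [5, Theorem 2.10]. The displayed quotient is the reciprocal of $\xi\chi'/\chi$ at $\xi=1/t$. □

For $0<r<1$, let $\pi_r$ be the Poisson measure on $\mathbb T$. It satisfies $\int q\,d\pi_r=q(r)$ whenever $q$ is analytic in the unit disc and continuous on its closure. For square-summable sequences of real vectors, with $\hat{\mathbf v}(\xi)=\sum_k\mathbf v_k\xi^k$, Parseval's identity is

$$\sum_k\mathbf v_k^T\mathbf w_k=\frac1{2\pi}\int_{\mathbb T}\operatorname{Re}\big(\hat{\mathbf v}(\xi)^*\hat{\mathbf w}(\xi)\big)\,|d\xi|.\tag{6}$$

## 3 The multistep generalized Gauss-Seidel method

Let $f(w)=\sum f_jw^j$, $g(w)=\sum g_jw^j$ and $h(w)=\sum h_jw^j$ be real polynomials of degree at most $d$ such that

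$$f(1)=g(1)=h(1)=1,\qquad h(0)=0.\tag{7}$$

The *multistep GGS method* is

$$\sum_{j=0}^d(f_jD-g_jE-h_jF)\,\mathbf x^{(k-j)}+\mathbf x^{(k)}-|\mathbf x^{(k)}|=\mathbf b,\qquad k=1,2,\ldots,\tag{8}$$

where $\mathbf x^{(j)}=\mathbf x^{(0)}$ for $j<0$. Since $h_0=0$, a step consists of one lower triangular AVE and one new multiplication by $F$. The choice $f=g=1$, $h(w)=w$ gives (3).

**Definition 4.** A number $r\in(0,1)$ is *admissible* for a region $K$ if there are real polynomials satisfying (7) and

$$\operatorname{Re}\big(f(w)-g(w)\ell-h(w)u\big)>0\qquad\text{for }|w|=1/r,\ (\ell,u)\in K.\tag{9}$$

The infimum of the admissible numbers is denoted by $r(K)$.

For fixed $r$ and $d$, these conditions are linear in the coefficients and do not involve $n$. By the minimum principle, (9) extends to $|w|\le1/r$. By compactness, it extends to a slightly larger disc. So the admissible numbers, if there are any, form the open interval $(r(K),1)$.

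**Lemma 4.** *A number $r\in(0,1)$ is not admissible if and only if there are a conjugation-invariant probability measure $\pi$ on $\mathbb T\times K$ and real numbers $\lambda,\nu$ with $\lambda+\nu=1$ such that, for all real polynomials $q$,*

$$\int q(\xi)\,d\pi=q(r),\qquad\int q(\xi)\,\ell\,d\pi=\lambda q(r),\tag{10}$$

$$\int q(\xi)\,u\,d\pi=\nu q(r)\quad\text{whenever }q(0)=0.\tag{11}$$

*Proof.* If $\pi$ exists and (7) holds, then $f(\xi/r)-g(\xi/r)\ell-h(\xi/r)u$ has integral $1-\lambda-\nu=0$. Hence (9) fails.

Conversely, suppose that $r$ is not admissible. Consider the functions

$$\operatorname{Re}\big(q_1(\xi)-q_2(\xi)\ell-q_3(\xi)u\big),$$

where the $q_i$ are real polynomials with $q_i(r)=1$ and $q_3(0)=0$. They form an affine subspace $\mathcal F$ of the real continuous functions on $\mathbb T\times K$. It does not meet the open convex cone of strictly positive functions. The Hahn-Banach and Riesz theorems therefore give a probability measure $\pi$ whose integral is nonpositive on $\mathcal F$.

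Every member of $\mathcal F$ is conjugation-invariant, so we may average $\pi$ with its conjugate image. The integrals in (10) and (11) are then real.

A linear functional that is bounded above on an affine space is constant there. Hence $\int q\,d\pi=\int q\ell\,d\pi=0$ if $q(r)=0$, and $\int qu\,d\pi=0$ if $q(r)=q(0)=0$. Applying this to $q-q(r)$ and $q-q(r)\xi/r$ gives (10) and (11), with

$$\lambda=\int\ell\,d\pi,\qquad\nu=r^{-1}\int\xi u\,d\pi.$$

The choice $q_1=q_2=1$, $q_3=\xi/r$ shows that $\lambda+\nu\ge1$.

The set $K$ contains a real point $(\ell_1,u_1)$, and $\ell_1+u_1<1$. For $0\le t\le1$, replace $\pi$ by its image under

$$(\xi,\ell,u)\mapsto\big(\xi,\ t\ell+(1-t)\ell_1,\ tu+(1-t)u_1\big).$$

Then (10) and (11) hold with $t\lambda+(1-t)\ell_1$ and $t\nu+(1-t)u_1$. For a suitable $t$, these numbers have sum one. □

We can now prove the main result.

**Theorem 1.** *Let $K$ be a region. Then $r(K)<1$, and the following statements hold.*

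*(a) For every $r\in(r(K),1)$ there are polynomials $f,g,h$ and a constant $C$, depending only on $K$ and $r$, with the following property. For every splitting of class $K$ and all $\mathbf b$ and $\mathbf x^{(0)}$, the iteration (8) is well defined and*

$$\|\mathbf x^{(k)}-\mathbf x^*\|_\Delta\le Cr^k\|\mathbf x^{(0)}-\mathbf x^*\|_\Delta,\qquad k\ge1.$$

*(b) Suppose that $r(K)>0$. For every $n\ge2$ there is an AVE of order $n$ that has a splitting of class $K$ with $D=\Delta=I$ and a solution $\mathbf x^*>0$, such that every vector $\mathbf x$ produced by a sweep method of cost $k\le n-2$ satisfies*

$$\|\mathbf x-\mathbf x^*\|\ge r(K)^{k+1}\|\mathbf x^*\|.$$

*Proof.* If $r$ is not admissible, Lemma 4 gives $\int\xi(1-\ell-u)\,d\pi=0$ and $\int|1-\xi|^2d\pi=2-2r$. Hence

$$m_K\le\operatorname{Re}\int(1-\xi)(1-\ell-u)\,d\pi\le\sqrt{2-2r}\,\max_K|1-\ell-u|.$$

This is impossible for $r$ near $1$, so $r(K)<1$.

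(a) Choose polynomials satisfying (7) and (9). At $w=0$ we have $\operatorname{Re}(f_0-g_0\ell)>0$ on $K$. Taking coordinate vectors in Definition 2, we see that the diagonal entries of $I+f_0D-g_0E$ exceed one. By Lemma 1, the iteration is well defined.

Put $\mathbf e_k=\Delta(\mathbf x^{(k)}-\mathbf x^*)$ and $G_j=f_jI-g_jL-h_jU$. By (5), (7) and (8),

$$\mathbf e_k^T\sum_{j=0}^dG_j\mathbf e_{k-j}\le0,\qquad k\ge1.$$

Fix $N$. Let $\mathbf v_k=r^{-k}\mathbf e_k$ for $1\le k\le N$, and $\mathbf v_k=\mathbf 0$ otherwise. Multiply the last inequality by $r^{-2k}$ and sum over $1\le k\le N$. Since $\mathbf e_j=\mathbf e_0$ for $j\le0$, we get

$$\sum_k\mathbf v_k^T\sum_jr^{-j}G_j\mathbf v_{k-j}\le-\sum_{k=1}^dr^{-k}\mathbf v_k^T\sum_{j\ge k}G_j\mathbf e_0.$$

Let $\delta>0$ be the minimum of the left side of (9), and let $V^2=\sum_k\|\mathbf v_k\|^2$. By (6) and Definition 2, the left side above is at least $\delta V^2$. The right side is at most $C_1V\|\mathbf e_0\|$. Here $C_1$ depends only on $K$, $r$ and the polynomials, because $\|L\|$ and $\|U\|$ are bounded in terms of $K$. Therefore

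$$r^{-N}\|\mathbf e_N\|\le V\le(C_1/\delta)\|\mathbf e_0\|.$$

(b) The number $r=r(K)$ is not admissible. Take $\pi$ from Lemma 4 and define

$$p_1=\tilde p_1=1,\qquad p_i=\frac{\xi^{i-2}(\xi-r)}{\sqrt{1-r^2}},\quad\tilde p_i=\frac{1-r\xi}{\sqrt{1-r^2}}\quad(2\le i\le n).$$

On $\mathbb T$ we have $\overline{p_i}=\xi^{1-i}\tilde p_i$. Thus, for $j>i$,

$$\overline{p_i}\,p_j=\xi^{j-i-1}(\xi-r)\,\tilde p_i/\sqrt{1-r^2}.\tag{12}$$

This polynomial vanishes at $r$, and it also vanishes at $0$ if $j>i+1$. By (10), the $p_i$ are orthogonal in $L^2(\pi)$, and $\int|\xi-r|^2d\pi=1-r^2$. So they are an orthonormal basis of the polynomials of degree less than $n$. Set

$$E_{ij}=\int\ell\,\overline{p_i}\,p_j\,d\pi,\qquad F_{ij}=\int u\,\overline{p_i}\,p_j\,d\pi,\qquad A=2I-E-F.$$

These matrices are real because $\pi$ is conjugation-invariant. By (10)–(12), $E$ is lower triangular and $F_{ij}=0$ for $j>i+1$. For a unit vector $\mathbf z$, the pair $(\mathbf z^*E\mathbf z,\mathbf z^*F\mathbf z)$ is the mean of $(\ell,u)$ under the probability measure $|\sum_jz_jp_j|^2\,d\pi$. It lies in $K$ by convexity, so the splitting is of class $K$.

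Define $\mathbf x^*$ by $\sum_jx_j^*p_j=\xi^{n-1}$. Then $x_i^*=\int\xi^{n-i}\tilde p_i\,d\pi$, that is,

$$x_1^*=r^{n-1},\qquad x_i^*=r^{n-i}\sqrt{1-r^2}\quad(i\ge2).$$

This is a positive unit vector. Hence it solves (1) with $\mathbf b=(I-E-F)\mathbf x^*$. For $i<n$, equations (10) and (11) give

$$b_i=\int(1-\ell-u)\,\xi^{n-i}\tilde p_i\,d\pi=(1-\lambda-\nu)x_i^*=0.$$

Let $V_j$ be the space of vectors whose first $n-j$ components vanish. We have $\mathbf b\in V_1$. Operations 1–3 of Definition 3 preserve each $V_j$, and $FV_j\subset V_{j+1}$. A sweep method of cost $k$ therefore stays in $V_{k+1}$. Finally,

$$\operatorname{dist}(\mathbf x^*,V_{k+1})^2=\sum_{i\le n-k-1}(x_i^*)^2=r^{2k+2}.\qquad\square$$

**Remark 1.** The estimate in (a) uses only property (5) of $\varphi$, and the solution in (b) is positive. Thus $r(K)$ is also the optimal factor for the linear systems $(D-E-F)\mathbf x=\mathbf b$ of class $K$. The same proofs apply to the LCP with matrix $D-E-F$ and vector $-\mathbf b$. One replaces $\varphi$ by the normal cone of $\mathbb R^n_+$, and Lemma 1 by a projection onto $[0,\infty)$. Theorems 2–4 carry over in the same way.

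The matrix $F$ in (b) need not be upper triangular. Under a rotational symmetry of $K$, the hard examples can be chosen to be Gauss-Seidel splittings.

**Corollary 1.** *Suppose that $r(K)>0$, and that $(\zeta\ell,\bar\zeta u)\in K$ for all $(\ell,u)\in K$ and $\zeta\in\mathbb T$. For every $k$ there is an AVE whose Gauss-Seidel splitting is of class $K$, with $\Delta=I$, on which every sweep method of cost $k$ has relative error at least $\frac12r(K)^{k+1}$.*

*Proof.* Take $E,F,\mathbf b,\mathbf x^*$ from Theorem 1(b) with $n=k+2$. Let $S$ be the $N\times N$ matrix with ones on the subdiagonal and zeros elsewhere, and let $\mathbf 1$ be the vector of ones. Consider the AVE with matrix $2I-S\otimes E-S^T\otimes F$ and right-hand side $\mathbf 1\otimes\mathbf b$. The two Kronecker products are strictly lower and strictly upper triangular.

The matrix $S$ is a principal submatrix of the cyclic shift of order $N+1$, which is unitary. Diagonalizing that shift shows that each pair in Definition 2 is a convex combination of points $(\zeta\ell,\bar\zeta u)$ with $(\ell,u)\in K$. So the splitting is of class $K$.

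The vector $\mathbf 1\otimes\mathbf x^*$ has norm $\sqrt N$, and its residual vanishes outside the first and last blocks. By Lemma 2, its distance from the solution is bounded independently of $N$. A sweep method of cost $k$ stays in $\mathbb R^N\otimes V_{k+1}$, which lies at distance $\sqrt N\,r(K)^{k+1}$ from $\mathbf 1\otimes\mathbf x^*$. It remains to take $N$ large. □

**Theorem 2.** *Let $K=\{0\}\times W$ be a region with more than one point, and let $\Psi$ be as in Lemma 3. Then $r(K)$ is the number $r\in(0,1)$ determined by $\Psi(1/r)=1$.*

*Proof.* Since $W$ is symmetric about the real axis, $\Psi$ has real coefficients. On $(1,\infty)$ it has positive derivative and increases from a point of $W$ to $+\infty$. So $r$ is well defined.

The image of $\pi_r$ under $\xi\mapsto(\xi,0,\Psi(1/\xi))$ satisfies (10) and (11) with $\lambda=0$ and $\nu=1$, because $q(\xi)\Psi(1/\xi)$ is analytic in the disc when $q(0)=0$. Hence $r$ is not admissible.

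For the reverse inequality, put $t=1/(rw)$, $c=\Psi'(1/r)/r$ and

$$f(w)=\frac{c\,\Psi(t)}{t\Psi'(t)},\qquad g(w)=1,\qquad h(w)=\frac{c}{t\Psi'(t)}.$$

These functions are analytic for $|w|<1/r$, have real coefficients and satisfy (7). Let $r<r'<1$. By Lemma 3, they satisfy (9) on $|w|=1/r'$. Their Taylor polynomials, divided by their values at $1$, converge uniformly on that circle. So $r'$ is admissible. □

In particular, let $A-I$ be positive definite and not a multiple of $I$. Take $D=\Delta=I$, $E=0$ and $W=W(2I-A)$. Then (8) needs one matrix-vector product per step. It attains every factor larger than the asymptotic convergence factor that [7, 8] associate with this field of values for linear systems. For symmetric $A$, the set $W$ is an interval and the threshold is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa$ is the condition number of $A-I$.

## 4 Relaxed generalized Gauss-Seidel

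For regions defined by an ellipse, the optimal factor itself is attained by a simple scheme. For $0<\omega<2$, the *relaxed GGS (RGGS) method* is

$$\begin{aligned}(\omega^{-1}D-E)\mathbf x^{(k)}+\mathbf y^{(k)}-|\mathbf y^{(k)}|&=\big((\omega^{-1}-1)D+F\big)\mathbf x^{(k-1)}+\mathbf b,\\ \mathbf x^{(k)}&=(2-\omega)\mathbf y^{(k)}+(\omega-1)\mathbf x^{(k-1)}.\end{aligned}\tag{13}$$

Its output is $\mathbf y^{(k)}$. For $\omega=1$ it is GGS, and without the nonlinear term it is SOR. The nonlinear term is evaluated at $\mathbf y^{(k)}$, and Example 2 shows that evaluating it at $\mathbf x^{(k)}$ can destroy convergence. For the Gauss-Seidel splitting the method takes the following form.

**Algorithm 1.** Relaxed generalized Gauss-Seidel method

1. For $k=1,2,\ldots$ and, within each sweep, for $i=1,\ldots,n$, Do
2. $\quad\alpha:=(2/\omega-1)(a_{ii}-1)$
3. $\quad s:=b_i-\sum_{j\ne i}a_{ij}x_j-(2-2/\omega)(a_{ii}-1)x_i$
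4. $\quad$If $s\ge0$, then $y_i:=s/\alpha$, else $y_i:=s/(\alpha+2)$
5. $\quad x_i:=(2-\omega)y_i+(\omega-1)x_i$
6. EndDo

For $\mu,\sigma\ge0$, let $\mathcal E(\mu,\sigma)=\{\mu x+\mathrm i\sigma y:x,y\in\mathbb R,\ x^2+y^2\le1\}$. Put $\gamma=\omega-1$ and

$$\mathcal E_t=\mathcal E\Big(\frac{t+\gamma/t}{\omega},\frac{t-\gamma/t}{\omega}\Big),\qquad t>0,\ t^2\ge|\gamma|.$$

These ellipses increase with $t$.

**Lemma 5.** *Let $\mathbf x^*$ solve (1), and let $\sqrt{|\gamma|}<t<1$ and $0\le\theta<1$. Suppose that $W(\zeta L+\zeta^{-1}U)\subset\mathcal E_t$ whenever $|\zeta|=t$, and that $\omega|\ell|\le\theta$ for all $\ell\in W(L)$. Then (13) is well defined and*

$$\|\mathbf y^{(k)}-\mathbf x^*\|_\Delta\le\frac2{2-\omega}\sqrt{\frac{1+\theta}{1-\theta}}\;t^{2k}\,\|\mathbf x^{(0)}-\mathbf x^*\|_\Delta,\qquad k\ge1.$$

*Proof.* Eliminating $\mathbf x^{(k)}$ gives a triangular AVE for $\mathbf y^{(k)}$ with matrix $I+(2-\omega)(\omega^{-1}D-E)$. Its diagonal entries exceed one because $\theta<1$.

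Put $\mathbf v_k=t^{-2k}\Delta(\mathbf x^{(k)}-\mathbf x^*)$ and $c=\gamma/t^2$, so that $|c|<1$. Define

$$X=\omega^{-1}I-L,\qquad Y=t^{-2}(\gamma\omega^{-1}I-U),\qquad Q(\mathbf v,\mathbf v')=(\mathbf v-c\mathbf v')^T(X\mathbf v+Y\mathbf v').$$

The second line of (13) gives

$$\mathbf v_k-c\mathbf v_{k-1}=(2-\omega)\,t^{-2k}\Delta(\mathbf y^{(k)}-\mathbf x^*).\tag{14}$$

The first line gives $X\mathbf v_k+Y\mathbf v_{k-1}=-t^{-2k}\Delta D^{-1}(\varphi(\mathbf y^{(k)})-\varphi(\mathbf x^*))$. By (5), it follows that $Q(\mathbf v_k,\mathbf v_{k-1})\le0$ for $k\ge1$.

Next, let $\xi\in\mathbb T$ and choose $\zeta$ with $\zeta^2=t^2/\xi$. Then

$$\zeta(1-c\xi)=\zeta-\gamma/\zeta,\qquad\zeta(X+\xi Y)=\frac{\zeta+\gamma/\zeta}{\omega}I-(\zeta L+\zeta^{-1}U).$$

The point $(\zeta+\gamma/\zeta)/\omega$ lies on the boundary of $\mathcal E_t$, and $\zeta-\gamma/\zeta$ is an outer normal there. By convexity,

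$$\operatorname{Re}\big(\overline{(1-c\xi)}\,\mathbf z^*(X+\xi Y)\mathbf z\big)\ge0\qquad(\mathbf z\in\mathbb C^n).$$

Hence, by (6), $\sum_kQ(\mathbf w_k,\mathbf w_{k-1})\ge0$ for every square-summable real sequence $(\mathbf w_k)_{k\in\mathbb Z}$.

Fix $N\ge1$ and put $\mathbf d=\mathbf v_N-c\mathbf v_{N-1}$. We apply this inequality to

$$\mathbf w_k=\mathbf 0\ \ (k<0),\quad\mathbf w_k=\mathbf v_k\ \ (0\le k<N),\quad\mathbf w_N=\mathbf v_N-\tfrac12\mathbf d,\quad\mathbf w_k=c\mathbf w_{k-1}\ \ (k>N).$$

The terms with $k<0$ or $k>N$ vanish, and those with $0<k<N$ are nonpositive. The term $k=0$ equals $\mathbf v_0^TX\mathbf v_0$. The term $k=N$ equals $\frac12Q(\mathbf v_N,\mathbf v_{N-1})-\frac14\mathbf d^TX\mathbf d$. Therefore $\mathbf d^TX\mathbf d\le4\mathbf v_0^TX\mathbf v_0$, and so

$$(1-\theta)\|\mathbf d\|^2\le4(1+\theta)\|\mathbf v_0\|^2.$$

Now use (14). □

In the rest of this section, $0\le\mu<1$, $\sigma\ge0$, $\mu+\sigma>0$, and $\omega$ and $r$ are given by (4). Then $0<r<1$. Define the region

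$$K(\mu,\sigma)=\{(\ell,u):\ \zeta\ell+\bar\zeta u\in\mathcal E(\mu,\sigma)\text{ for all }\zeta\in\mathbb T\}.$$

Put $\ell_0=(\mu-\sigma)/2$ and $u_0=(\mu+\sigma)/2$. A direct calculation gives

$$r=\omega u_0,\qquad\gamma=\omega^2\ell_0u_0,\qquad|\gamma|\le r^2,\qquad\ell_0r+u_0/r=1,\qquad\mathcal E_r=\mathcal E(\mu,\sigma).\tag{15}$$

**Theorem 3.** *For every splitting of class $K(\mu,\sigma)$ and all $\mathbf b$ and $\mathbf x^{(0)}$, the RGGS method with the parameter in (4) satisfies*

$$\|\mathbf y^{(k)}-\mathbf x^*\|_\Delta\le\frac2{2-\omega}\sqrt{\frac{1+r}{1-r}}\;r^k\,\|\mathbf x^{(0)}-\mathbf x^*\|_\Delta,\qquad k\ge1.\tag{16}$$

*Moreover $r(K(\mu,\sigma))=r$, so no sweep method has a smaller worst-case factor on this class.*

*Proof.* For $|v|=1$ we have

$$\max_{\zeta\in\mathbb T}\operatorname{Re}\big(\bar v(\zeta\ell+\bar\zeta u)\big)=|\bar v^2\ell+\bar u|.$$

The ellipse $\mathcal E(\mu,\sigma)$ is the convex hull of the curve $\zeta\ell_0+\bar\zeta u_0$, $\zeta\in\mathbb T$. Comparing support functions, we find that every $(\ell,u)\in K(\mu,\sigma)$ satisfies

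$$|\eta\ell+\bar u|\le|\eta\ell_0+u_0|\tag{17}$$

for $|\eta|=1$. The quotient $(\eta\ell+\bar u)/(\eta\ell_0+u_0)$ has no pole in the open unit disc, since $|\ell_0|\le u_0$. By (17) it has none on $\mathbb T$. The maximum principle therefore extends (17) to $|\eta|\le1$.

Taking $\eta=0$ gives $|u|\le u_0$. The region is invariant under exchange of $\ell$ and $u$, so also $\omega|\ell|\le\omega u_0=r$.

Now put $t=\sqrt r$, take $|\eta|=t^2$ in (17), and divide by $t$. The same comparison of support functions shows that the curve $\zeta t\ell+\bar\zeta u/t$, $\zeta\in\mathbb T$, lies in the convex hull of the curve $\zeta t\ell_0+\bar\zeta u_0/t$. This hull is $\mathcal E_t$, because $u_0/t=t/\omega$ and $t\ell_0=\gamma/(\omega t)$. Lemma 5 with $\theta=r$ gives (16).

By (15), the image of $\pi_r$ under $\xi\mapsto(\xi,\ell_0\xi,u_0/\xi)$ satisfies the conditions of Lemma 4, with $\lambda=\ell_0r$ and $\nu=u_0/r$. Hence $r\le r(K(\mu,\sigma))$. Since RGGS started at zero is a sweep method, a strict inequality would make Theorem 1(b) contradict (16) for large $k$. □

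Recall that $A$ is *consistently ordered* if there are integers $0\le\tau_i\le\tau$ such that $\tau_i-\tau_j=\operatorname{sign}(i-j)$ whenever $a_{ij}\ne0$.

**Theorem 4.** *Let $A$ be consistently ordered, with diagonal entries greater than one. Suppose that its Gauss-Seidel splitting satisfies $W(L+U)\subset\mathcal E(\mu,\sigma)$ for some weight $\Delta$. Then (16) holds. In addition, for all $\mathbf b$, $\mathbf x^{(0)}$, $k\ge1$ and $t\in(r,1)$,*

$$\|\mathbf y^{(k)}-\mathbf x^*\|_\Delta\le\frac2{2-\omega}\sqrt{\frac{t+r}{t-r}}\;t^{2k-\tau}\,\|\mathbf x^{(0)}-\mathbf x^*\|_\Delta.$$

*In particular, $\limsup_k\|\mathbf y^{(k)}-\mathbf x^*\|^{1/k}\le r^2$.*

*Proof.* Let $T_\zeta=\operatorname{diag}(\zeta^{\tau_i})$. Then $T_\zeta LT_\zeta^{-1}=\zeta L$ and $T_\zeta UT_\zeta^{-1}=\zeta^{-1}U$. For $\zeta\in\mathbb T$ this similarity is unitary, so the splitting is of class $K(\mu,\sigma)$.

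Change the weight to $\Delta'=T_{1/t}\Delta$. The scaled matrices become $L'=L/t$ and $U'=tU$. For $|\zeta|=t$ we get $W(\zeta L'+\zeta^{-1}U')\subset\mathcal E_r\subset\mathcal E_t$. Lemma 5 applies with $\theta=r/t$. Finally, $\|\mathbf x\|_\Delta\le\|\mathbf x\|_{\Delta'}\le t^{-\tau}\|\mathbf x\|_\Delta$. □

This does not conflict with Theorem 3, because $\tau$ may grow with $n$. The next lemma tests the hypothesis of Theorem 3 in a way that does not depend on the ordering of the unknowns.

**Lemma 6.** *Let $A$ have diagonal entries greater than one, and let $B=(b_{ij})=L+U$ for its Gauss-Seidel splitting. Suppose that a symmetric matrix $C=(c_{ij})\ge0$ with $\rho(C)\le1$ satisfies*

$$|b_{ij}+b_{ji}|\le2\mu c_{ij},\qquad|b_{ij}-b_{ji}|\le2\sigma c_{ij}.$$

*Then the splitting is of class $K(\mu,\sigma)$.*

*Proof.* Let $\|\mathbf z\|=1$ and $\zeta\in\mathbb T$, and let $\psi_{ij}$ be an argument of $\zeta\bar z_iz_j$. Then

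$$\mathbf z^*(\zeta L+\bar\zeta U)\mathbf z=\sum_{i>j}|z_i||z_j|\big[(b_{ij}+b_{ji})\cos\psi_{ij}+\mathrm i(b_{ij}-b_{ji})\sin\psi_{ij}\big].$$

Each bracket lies in $2c_{ij}\,\mathcal E(\mu,\sigma)$, and $\sum_{i>j}2c_{ij}|z_i||z_j|\le\rho(C)\le1$. The ellipse is convex and contains zero, so it contains the sum. □

Suppose now that $A-I$ is an $H_+$-matrix and $n\ge2$. Choose an irreducible $J\ge|D^{-1}(E+F)|$ with $\mu=\rho(J)<1$. One may take equality if $A$ is irreducible, and otherwise add small positive entries. Let $\mathbf u$ and $\mathbf v$ be left and right Perron vectors of $J$. Put $\Delta=\operatorname{diag}(\sqrt{u_i/v_i})$ and $\hat B=\Delta J\Delta^{-1}\ge|B|$. Let $s\in[0,1]$ be the least number such that $|b_{ij}-b_{ji}|\le s(\hat b_{ij}+\hat b_{ji})$ for all $i,j$.

**Corollary 2.** *With this notation, (16) holds in every ordering of the unknowns, with*

$$\omega=\frac2{1+\sqrt{1-\mu^2(1-s^2)}},\qquad r=\frac{\mu(1+s)}{1+\sqrt{1-\mu^2(1-s^2)}}.$$

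*Proof.* The positive vector $(\sqrt{u_iv_i})$ is an eigenvector of both $\hat B$ and $\hat B^T$ for the eigenvalue $\mu$. Apply Lemma 6 with $C=(\hat B+\hat B^T)/(2\mu)$ and $\sigma=s\mu$. □

For $s=1$ we get $\omega=1$ and $r=\mu$, which recovers [6, Theorem 4]. For $s=0$ we get Kahan's factor $r=\sqrt{\omega-1}$. The last corollary compares RGGS with the preconditioned method of [6].

**Corollary 3.** *For every $k$ there is a tridiagonal AVE whose Gauss-Seidel splitting is of class $K(\mu,\sigma)$, with $\Delta=I$, on which $k$ well-defined PGGS steps from $\mathbf 0$ leave a relative error of at least $\frac12r^{2k}$. This holds for every choice of $\beta$, even one that varies from step to step.*

*Proof.* Let $A=\operatorname{tridiag}(-\ell_0,2,-u_0)$ and $\mathbf b=(0,\ldots,0,1-\ell_0r)^T$. Lemma 6 applies with $C=\operatorname{tridiag}(\frac12,0,\frac12)$. By (15), the vector $\hat{\mathbf x}=(r^{n-i})_{i=1}^n$ has residual $(\ell_0r^n,0,\ldots,0)^T$. By Lemma 2, $\|\hat{\mathbf x}-\mathbf x^*\|\to0$ as $n\to\infty$. Hence $\operatorname{dist}(\mathbf x^*,V_{2k})/\|\mathbf x^*\|\to r^{2k}$.

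A PGGS step is a forward substitution. Its right-hand side is a combination of $P_\beta\mathbf b$, $F|\mathbf x|$ and $\tilde F\mathbf x$, where $-\tilde F$ is the strictly upper part of $P_\beta A$ [6, Section 4]. Here $P_\beta\mathbf b\in V_2$ and $\tilde F$ has at most two nonzero superdiagonals. So the $k$th iterate lies in $V_{2k}$. □

Thus, in the worst case over this class, one PGGS step never has a better factor than two RGGS sweeps.

## 5 Examples

The values below are calculated from the formulas above. They are not measured iteration counts.

**Example 1.** Let $K=\{|\ell|\le a,\ |u|\le c\}$, where $a\ge0$, $c>0$ and $a+c<1$. Put $r=c/(1-a)$. The polynomials $f=g=1$, $h(w)=w$ show that every number in $(r,1)$ is admissible. The image of $\pi_r$ under $\xi\mapsto(\xi,a,c/\xi)$ shows that $r$ is not. So if only the numerical radii of $L$ and $U$ are known, the original GGS method is already optimal.

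**Example 2.** Let

$$A=\begin{pmatrix}51/49&-160/49\\1&2\end{pmatrix},\qquad\mathbf b=\begin{pmatrix}-108/7\\22\end{pmatrix},\qquad\Delta=\operatorname{diag}(1,\sqrt{80}).$$

Then $L+U$ is skew-symmetric with norm $\sqrt{80}$. Theorem 4 applies with $\mu=0$, $\omega=1/5$ and $r^2=4/5$. If the nonlinear term in (13) is evaluated at $\mathbf x^{(k)}$, as in projected SOR, the iteration becomes

$$10x_1'+49\varphi(x_1')=8x_1+160x_2-756,\qquad5x_2'+\varphi(x_2')=4x_2-x_1'+22.$$

It has the cycle $(-3,5)\to(2,8)\to(54,0)\to(-3,5)$, so it does not converge.

**Example 3.** The convection-diffusion matrices of [6, Example 3] are consistently ordered. Their diagonal entries are $4+p$, and their nonzero lower and upper entries are $-1-R$ and $-1+R$. Here $R=q/(2\sqrt n+2)$ is the mesh Reynolds number.

Let $R>1$ and $p>-3$, and give the grid point $(i,j)$ the weight $((R-1)/(R+1))^{(i+j)/2}$. Then $L+U$ is skew-symmetric. Theorem 4 applies with

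$$\mu=0,\qquad\sigma=\frac{4\sqrt{R^2-1}}{3+p},\qquad r^2=1-\omega.$$

This covers the three cases with $q=100$ for which [6, Tables 3 and 4] report failure of GGS. The weights are widely spread, so the Euclidean error may have a long transient.

Table 1: Parameters and proved asymptotic factors of RGGS for $q=100$.

| $p$ | $n$ | $\sigma$ | $\omega$ | $r^2$ |
|---|---|---|---|---|
| 0 | 400 | 2.881 | 0.494 | 0.506 |
| −1 | 400 | 4.322 | 0.368 | 0.632 |
| −1 | 1600 | 1.396 | 0.736 | 0.264 |

**Example 4.** Let $A-I$ be the five-point matrix with diagonal $4$ on the unit square with mesh size $h$, plus a skew-symmetric convection matrix on the same grid edges. Suppose that the convection entries have modulus at most $qh/2$, but are otherwise arbitrary. Take $\Delta=I$, and let $C$ be the adjacency matrix of the grid divided by $4\cos\pi h$. Lemma 6 applies with $\mu=\cos\pi h$ and $\sigma=\mu qh/2$. In every ordering, (16) holds with

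$$\frac1{1-r}=\frac{1-\mu+\sigma+\sqrt{1-\mu^2+\sigma^2}}{2(1-\mu)}=O\Big(\frac{1+q}h\Big).$$

## 6 Conclusion

On every class of strongly monotone problems defined by a region $K$, sweep methods have the same optimal worst-case factor for AVEs, LCPs and linear systems. For each $r$, either a stationary multistep GGS method converges with factor $r$, or a separating measure produces examples on which no sweep method does better. For elliptic regions, one relaxation parameter suffices to reach the optimum.

The parameters require a known region. The lower bound concerns worst cases of growing dimension, and it does not cover backward sweeps or factorization-based preconditioners. Equations that no diagonal scaling makes strongly monotone, including several test problems of [6], remain outside the theory.

## References

[1] A. Auslender and M. Teboulle, *Interior gradient and proximal methods for convex and conic optimization*, SIAM J. Optim. **16** (2006) 697–725.

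[2] C. Chen, D. Yu and D. Han, *Optimal parameter for the SOR-like iteration method for solving the system of absolute value equations*, arXiv:2001.05781.

[3] L. Chen and J. Wei, *Accelerated gradient and skew-symmetric splitting methods for a class of monotone operator equations*, arXiv:2303.09009.

[4] C.W. Cryer, *The solution of a quadratic programming problem using systematic overrelaxation*, SIAM J. Control **9** (1971) 385–392.

[5] P.L. Duren, *Univalent Functions*, Springer, New York, 1983.

[6] V. Edalatpour, D. Hezari and D.K. Salkuyeh, *A generalization of the Gauss-Seidel iteration method for solving absolute value equations*, Appl. Math. Comput. **293** (2017) 156–167.

[7] M. Eiermann, *Fields of values and iterative methods*, Linear Algebra Appl. **180** (1993) 167–197.

[8] M. Eiermann, W. Niethammer and R.S. Varga, *A study of semiiterative methods for nonsymmetric systems of linear equations*, Numer. Math. **47** (1985) 505–533.

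[9] C.-H. Guo, *On absolute value equations associated with M-matrices and H-matrices*, Appl. Math. Lett. **166** (2025) 109550.

[10] M. Hladík, H. Moosaei, F. Hashemi, S. Ketabchi and P.M. Pardalos, *An overview of absolute value equations: from theory to solution methods and challenges*, Comput. Optim. Appl. **93** (2026) 435–488.

[11] L. Lempert, *La métrique de Kobayashi et la représentation des domaines sur la boule*, Bull. Soc. Math. France **109** (1981) 427–474.

[12] L. Lessard, B. Recht and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim. **26** (2016) 57–95.

[13] M. Li, I. Lestas and M. Nagahara, *First-order projected algorithms with the same linear convergence rate bounds as their unconstrained counterparts*, arXiv preprint, 2025.

[14] O.L. Mangasarian and R.R. Meyer, *Absolute value equations*, Linear Algebra Appl. **419** (2006) 359–367.

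[15] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[16] Ch. Pommerenke, *Boundary Behaviour of Conformal Maps*, Springer, Berlin, 1992.

[17] C. Scherer and C. Ebenbauer, *Convex synthesis of accelerated gradient algorithms*, SIAM J. Control Optim. **59** (2021) 4615–4645.

[18] B. Van Scoy, R.A. Freeman and K.M. Lynch, *The fastest known globally convergent first-order method for minimizing strongly convex functions*, IEEE Control Syst. Lett. **2** (2018) 49–54.

[19] H. Wang and Y. Xia, *A line-search-free coordinate proximal predictor-corrector method for monotone absolute value equations*, arXiv:2608.24346.

[20] D.M. Young, *Iterative Solution of Large Linear Systems*, Academic Press, New York, 1971.

[21] G. Zames, *On the input-output stability of time-varying nonlinear feedback systems, Parts I and II*, IEEE Trans. Automat. Control **11** (1966) 228–238 and 465–476.
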